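# BERNOULLI ONE-ARMED BANDITS—A PROOF BY RANDOMIZED STOPPING

Claude

*Autonomous unpublished manuscript*

A player chooses repeatedly between two Bernoulli arms, one of which has a known success probability. A success at stage $m$ is worth $\alpha_m$. Berry and Fristedt (1979) proved that this problem always reduces to optimal stopping if and only if $(\alpha_1,\alpha_2,\dots)$ is *regular*. We give a short, self-contained proof of both implications. For a regular sequence, one telescoping sum shows that every strategy has the same expected payoff as a lottery over stopping strategies. No posterior distributions, dynamic programming or induction on the horizon are needed. For a sequence that is not regular, an example is arranged so that a single bound excludes all stopping strategies.

## 1. Introduction

At each of the stages $1,2,\dots$ a player pulls one of two arms, $\mathcal R$ and $\mathcal L$. Successive pulls of $\mathcal R$ yield $X_1,X_2,\dots$. Given a random parameter $\rho$ with distribution $R$, these are independent Bernoulli variables with mean $\rho$. Successive pulls of $\mathcal L$ yield independent Bernoulli variables $Y_1,Y_2,\dots$ with known mean $\lambda$. The sequence $Y=(Y_j)$ is independent of $\rho$ and $X=(X_i)$ jointly.

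A *strategy* $\tau$ selects the next arm as a function of the pulls and outcomes so far. If $Z_m$ is the outcome at stage $m$, the *payoff* is $\sum_m\alpha_mZ_m$, and $\tau$ is *optimal* if no strategy has a larger expected payoff. The *discount sequence* $\mathbf A=(\alpha_1,\alpha_2,\dots)$ is nonnegative and summable. Berry and Fristedt (1979) also take it to be nonincreasing, which we shall not need. Put
$$\gamma_m=\alpha_m+\alpha_{m+1}+\cdots,\qquad \gamma_\infty=0 .$$

Let $D_\tau$ be the sum of $\alpha_m$ over the stages $m$ at which $\tau$ pulls $\mathcal L$. Given $\rho$ and the history before stage $m$, the mean of $Z_m$ is $\rho$ if $\mathcal R$ is pulled and $\lambda$ if $\mathcal L$ is pulled. The expected payoff is therefore $\gamma_1E\rho+G(\tau)$, where
$$G(\tau)=E\big[(\lambda-\rho)D_\tau\big]. \tag{1.1}$$
We compare strategies through the *gain* $G$.

A *stopping strategy* is one that never returns to $\mathcal R$ after pulling $\mathcal L$. (It makes no difference whether this is required surely or almost surely, since histories of probability zero do not affect $G$.) If such a strategy pulls $\mathcal R$ exactly $N$ times, $0\le N\le\infty$, then $D_\tau=\gamma_{N+1}$.

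Two routine facts will be used.

**PROPOSITION 1.1.** (a) *An optimal strategy exists.* (b) *For every $\tau$, some strategy that disregards the outcomes on $\mathcal L$ has gain at least $G(\tau)$. It can be taken to be a stopping strategy if $\tau$ is one.*

PROOF. (a) There are countably many histories, so the strategies form a compact product of two-point spaces. Play through stage $m$ involves finitely many coordinates, and strategies that agree on these have gains within $\gamma_{m+1}$ of each other. Thus $G$ is continuous and attains its maximum.

(b) For a fixed sequence $y$ of zeros and ones, let $\tau^y$ act as $\tau$ would if the outcomes on $\mathcal L$ were $y$. Since $Y$ is independent of $(\rho,X)$, (1.1) shows that $G(\tau)$ is the average of $G(\tau^y)$ under the law of $Y$. Choose $y$ with $G(\tau^y)\ge G(\tau)$. □

**DEFINITION 1.1** (Berry and Fristedt). Call $\mathbf A$ *regular* when $\gamma_m\gamma_{m+2}\le\gamma_{m+1}^2$ for all $m\ge1$.

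Throughout, $0/0=0$. For a regular sequence the ratios $\gamma_{m+1}/\gamma_m$ are nonincreasing. Multiplying $k\ge1$ consecutive ratios, we find that
$$\gamma_{n+k+1}/\gamma_{n+1}\quad\text{is nonincreasing in } n\ge0 . \tag{1.2}$$

Bradt, Johnson and Karlin (1956) reduced the problem to optimal stopping for a finite horizon with equal weights, and Bellman (1956) treated geometric weights. The general result is Theorem 2.1 of Berry and Fristedt (1979); see also their book (1985, Section 5.2). Their proof of sufficiency is an induction on the horizon. In the inductive step, a run of pulls of $\mathcal R$ is moved one stage earlier. This move is justified by two summations by parts and a monotonicity property, which in turn rests on exchangeability and a bound on the posterior mean at the switch. A passage to the infinite horizon follows. The proofs for general regular sequences known to us are of this kind, and Fryer and Harms (2018) adapt the same argument to restless bandits.

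In Section 2 we replace all of these steps by an identity that holds for each sequence of outcomes. The proof of necessity keeps Berry and Fristedt's two-point support for $R$ and their switching strategy. A different choice of $\lambda$ and of the two masses removes the need for their conditions (2.8)–(2.10) and the four comparisons of strategies based on them. Section 3 records two by-products and is not needed for the theorem.

The conversion of adapted weights into a lottery over stopping times is a standard device; see Gyöngy and Šiška (2008) and Solan, Tsirelson and Vieille (2012). For geometric discounting, the idea that delaying an arm acts like stopping it at random is familiar from proofs of the index theorem, such as that of Varaiya, Walrand and Buyukkoc (1985). For a finite horizon with equal weights, a prior-free reduction to stopping strategies is an exercise in Lattimore and Szepesvári (2020, Chapter 4). What we have not seen elsewhere is the choice of weights (2.1), with the observation that regularity keeps their sum at most 1.

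## 2. Regular sequences and lotteries over stopping strategies

By (1.1), a lottery that reproduces $D_\tau$ on average has the same gain as $\tau$. A small case shows how regularity enters.

**EXAMPLE 2.1.** Suppose $\gamma_2>0$. Let $\tau$ pull $\mathcal L$, then $\mathcal R$, and from then on $\mathcal R$ if $X_1=1$ and $\mathcal L$ if $X_1=0$. Then
$$D_\tau=\alpha_1+\gamma_3\mathbf 1_{\{X_1=0\}}
=\frac{\alpha_1}{\gamma_1}\cdot\gamma_1+\frac{\gamma_3}{\gamma_2}\cdot\gamma_2\mathbf 1_{\{X_1=0\}}+\Big(\frac{\gamma_2}{\gamma_1}-\frac{\gamma_3}{\gamma_2}\Big)\cdot0 .$$
The quantities $\gamma_1$, $\gamma_2\mathbf 1_{\{X_1=0\}}$ and $0$ are the values of $D$ for three stopping strategies: always pull $\mathcal L$; start with $\mathcal R$ and leave it at once if $X_1=0$, but otherwise never; always pull $\mathcal R$. Their coefficients add to 1, and are all nonnegative exactly when $\gamma_1\gamma_3\le\gamma_2^2$.

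**THEOREM 2.1** (Berry and Fristedt). *For a discount sequence $\mathbf A$, each of these conditions implies the other:*

(i) *whatever $R$ and $\lambda$ may be, some stopping strategy is optimal;*

(ii) *$\mathbf A$ is regular.*

PROOF. **Part I, (ii) ⇒ (i).** Let $\tau$ be any strategy that disregards the outcomes on $\mathcal L$. Let $n_k$ be the number of pulls of $\mathcal R$ that precede its $k$th pull of $\mathcal L$, if there is one. That pull occurs at stage $n_k+k$, and $n_1\le n_2\le\cdots$. For $n\ge0$ define
$$p_n=\sum_{k:\,n_k=n}\frac{\alpha_{n+k}}{\gamma_{n+1}},\qquad\text{so that}\qquad D_\tau=\sum_{n\ge0}p_n\gamma_{n+1}. \tag{2.1}$$
The weight $p_n$ is a function of $X_1,\dots,X_n$, because these determine everything $\tau$ does until it pulls $\mathcal R$ for the $(n+1)$st time, if it ever does.

Put $s_k=\gamma_{n_k+k}/\gamma_{n_k+1}$, with $s_k=0$ if there is no $k$th pull of $\mathcal L$. By (1.2) and the monotonicity of $(n_k)$,
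$$\frac{\alpha_{n_k+k}}{\gamma_{n_k+1}}=s_k-\frac{\gamma_{n_k+k+1}}{\gamma_{n_k+1}}\le s_k-s_{k+1}.$$
Summing over $k$ gives $\sum_np_n\le s_1\le1$.

For $0<u<1$, let $\tau_u$ be the stopping strategy that pulls $\mathcal R$ exactly
$$N_u=\min\{n\ge0:\ p_0+\cdots+p_n>u\}$$
times, where $\min\emptyset=\infty$. This is a legitimate strategy, since $X_1,\dots,X_n$ determine whether $N_u=n$. Because $\sum_n p_n\le1$, the values of $u$ with $N_u=n$ form an interval of length $p_n$. Hence, for every sequence of outcomes,
$$\int_0^1D_{\tau_u}\,du=\sum_{n\ge0}p_n\gamma_{n+1}=D_\tau .$$
Multiply by $\lambda-\rho$ and take expectations. By (1.1) and Fubini's theorem,
$$\int_0^1G(\tau_u)\,du=G(\tau). \tag{2.2}$$
So $G(\tau_u)\ge G(\tau)$ for some $u$. Proposition 1.1 allows us to take $\tau$ optimal, and then this $\tau_u$ is optimal too.

**Part II, (i) ⇒ (ii).** Let $M$ satisfy $\gamma_M\gamma_{M+2}>\gamma_{M+1}^2$. Then $\gamma_M>\gamma_{M+1}>0$, so $h=\alpha_M/\gamma_M$ lies in $(0,1)$. For $0<\varepsilon<h$, take $\lambda=(1-\varepsilon)/2$ and let $\rho$ equal $0$ or $1-\varepsilon$, with probabilities in the ratio $\varepsilon^{M-1}:h$. Now $\lambda-\rho=\pm\lambda$. With $c=\lambda P(\rho=0)>0$, formula (1.1) reads
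$$G(\tau)/c=E(D_\tau\mid\rho=0)-h\,\varepsilon^{1-M}E(D_\tau\mid\rho=1-\varepsilon). \tag{2.3}$$

*Every stopping strategy $\tau$ has $G(\tau)/c\le\gamma_{M+1}$.* By Proposition 1.1(b) we may assume that $\tau$ disregards the outcomes on $\mathcal L$. Let $m$ be the stage at which it first pulls $\mathcal L$ when all the $X_i$ are 0. If there is no such stage, then $G(\tau)\le0$. Otherwise $D_\tau=\gamma_m$ on the event $X_1=\cdots=X_{m-1}=0$. This event has probability 1 given $\rho=0$, and $\varepsilon^{m-1}$ given $\rho=1-\varepsilon$. Since $D_\tau\ge0$, (2.3) yields
$$G(\tau)/c\le\gamma_m\big(1-h\,\varepsilon^{m-M}\big).$$
The right side is negative for $m<M$, equal to $\gamma_{M+1}$ for $m=M$, and at most $\gamma_m\le\gamma_{M+1}$ for $m>M$.

*Some strategy does better.* Let $\tau^*$ pull $\mathcal L$ at stage $M$ and at the stages after $M+1$, provided $\mathcal R$ has not yet given a success. In all other cases it pulls $\mathcal R$. It pulls $\mathcal L$ at stage $M$ exactly when the first $M-1$ pulls of $\mathcal R$ fail, and at the stages after $M+1$ exactly when the first $M$ fail. By (2.3),
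$$G(\tau^*)/c=\alpha_M(1-h)+\gamma_{M+2}(1-h\varepsilon)
=\gamma_{M+1}+\frac{\gamma_M\gamma_{M+2}-\gamma_{M+1}^2}{\gamma_M}-h\varepsilon\gamma_{M+2}.$$
For small $\varepsilon$ this exceeds $\gamma_{M+1}$, so (i) fails. □

## 3. Consequences of the construction

Part I used the optimality of $\tau$ only in its last sentence, and the definition of $\tau_u$ does not involve $R$. The reduction to stopping therefore holds without a prior, and applies to minimax criteria as well.

**COROLLARY 3.1.** *Fix $\lambda$ and a regular $\mathbf A$. For each strategy $\tau$ there is a single lottery over stopping strategies that has the same expected payoff as $\tau$ at every fixed value of $\rho$.*

PROOF. Draw $y$ from the law of $Y$, draw $u$ uniformly and independently, and play $(\tau^y)_u$. Apply (2.2) and the averaging in Proposition 1.1(b), with $R$ any one-point distribution. □

Berry and Fristedt remark that their theorem extends beyond Bernoulli observations. So does the present proof. Let the $X_i$ be independent draws from a random distribution on the line whose mean $\mu$ satisfies $E|\mu|<\infty$, and let the $Y_j$ have a known distribution with mean $\lambda$. Strategies are now required to be measurable, and expected payoffs are computed by first conditioning on the random distribution. Necessity is already covered by Part II.

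For sufficiency, only the compactness argument needs a substitute. We use the standard existence theorem of optimal stopping (Chow, Robbins and Siegmund 1971, Chapter 4): if $(S_n)$ is adapted, $E\sup_n|S_n|<\infty$ and $S_n\to S_\infty$ almost surely, then $ES_N$ attains its maximum over stopping times $N$ with values in $\{0,1,\dots,\infty\}$.

**COROLLARY 3.2.** *In this setting, some stopping strategy is optimal whenever $\mathbf A$ is regular.*

PROOF. Formula (1.1), Proposition 1.1(b) and (2.2) hold with $\mu$ in place of $\rho$, by the same arguments. Thus every strategy is matched or exceeded by a stopping strategy. The one that pulls $\mathcal R$ exactly $N$ times has expected payoff $\lambda\gamma_1+ES_N$, where
$$S_n=\sum_{m=1}^n\alpha_m\,E(\mu-\lambda\mid X_1,\dots,X_{m-1}).$$
The sum of the absolute values of all the terms has expectation at most $\gamma_1E|\mu-\lambda|$. The existence theorem therefore provides a best $N$. □

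## REFERENCES

BELLMAN, R. (1956). A problem in the sequential design of experiments. *Sankhyā* **16** 221–229.

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

BRADT, R. N., JOHNSON, S. M. and KARLIN, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27** 1060–1074.

CHOW, Y. S., ROBBINS, H. and SIEGMUND, D. (1971). *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin, Boston.

FRYER, R. and HARMS, P. (2018). Two-armed restless bandits with imperfect information: stochastic control and indexability. *Math. Oper. Res.* **43** 399–427. arXiv:1506.07291.

GYÖNGY, I. and ŠIŠKA, D. (2008). On randomized stopping. *Bernoulli* **14** 352–361. arXiv:0705.2302.

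LATTIMORE, T. and SZEPESVÁRI, C. (2020). *Bandit Algorithms.* Cambridge Univ. Press.

SOLAN, E., TSIRELSON, B. and VIEILLE, N. (2012). Random stopping times in stopping problems and stopping games. arXiv:1211.5802.

VARAIYA, P., WALRAND, J. and BUYUKKOC, C. (1985). Extensions of the multiarmed bandit problem: the discounted case. *IEEE Trans. Automat. Control* **30** 426–439.
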